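# A Polarization Threshold for Large Switching Networks with Random Sign Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time Altafini model on a switching network of $n$ agents in two hostile camps, where each interaction independently takes the wrong sign with probability $q\in(0,1/2)$. The switching is deterministic, the link weights are weight-balanced and bounded below, and all agents have the same self-weight, larger than $1/2$. All states then tend to zero, and we ask whether the direction of the state vector still shows the camps. As $n\to\infty$, we bound its squared correlation with the camp vector from above for every switching sequence, and from below when the network mixes in time $n^{1-\beta}$ for some $\beta>0$. Both bounds are uniform over nonzero initial states and all times $k\ge n$. For homogeneous networks that mix this fast, the squared correlation converges to $\max\{0,1-\Gamma\}$, where $\Gamma$ is the error variance times the expected number of meetings of two random walks. The same threshold separates superlinear from sublinear lifetime of the sign of the aggregate opinion. On tori of dimension one or two with symmetric short-range weights, the correlation vanishes for every $q$ and every switching sequence. On tori of higher dimension whose edges recur uniformly, it is at least $1-O(q)$.

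## 1 Introduction

Distributed averaging leads to consensus under mild joint connectivity of a switching graph (Jadbabaie et al., 2003). Altafini (2013) introduced antagonistic links, along which an agent receives the negative of its neighbor's state. He showed that a strongly connected network splits into two opposite opinions if it is structurally balanced, and that all opinions vanish otherwise. Meng et al. (2016) allowed both the links and their signs to switch. They proved that the absolute values agree in the limit under uniform joint strong connectivity, and they determined the final signs under structural balance. Further convergence criteria are due to Hendrickx (2014), Proskurnikov et al. (2016) and Liu et al. (2017). Random networks were treated by Shi et al. (2015).

In these results, polarization requires exact balance. Observed signed networks are only approximately balanced (Facchetti et al., 2011), and any positive rate of random sign errors drives all states to zero. A zero limit, however, says nothing about who is on which side. For a fixed graph the answer is given by a leading eigenvector (Kunegis et al., 2010), but no such vector is available when the signs keep changing.

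This paper studies the direction of the state under independent sign errors, for weight-balanced switching networks with link weights bounded below and a common self-weight above $1/2$. We bound the degree of polarization from both sides, with a mixing condition for the lower bound. For homogeneous networks the bounds give an exact formula and a threshold, which can be high: one switching network stays polarized with 38% of its signs wrong. In contrast, no symmetric short-range switching on a large two-dimensional torus tolerates any fixed error rate.

The threshold itself is familiar from mean-square analysis. It appears for consensus with multiplicative noise (Wang and Elia, 2012; Allegra et al., 2018), where the latter paper also found the critical dimension two. It is also the $L^2$ threshold of directed polymers (Imbrie and Spencer, 1988; Bolthausen, 1989). Second moments alone do not control the normalized state at arbitrarily late times, and arguments for positive polymer weights do not allow for cancellation. Signed path sums were introduced by Nguyen et al. (1985), analyzed on trees by Derrida et al. (1993), and studied by scaling arguments and simulation by Kim and Huse (2011) and Baldwin et al. (2018). We do not address the infinite-lattice sign order parameter of those papers.

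Our proofs use a random test vector, a recovery estimate valid from every state, and a construction that reverses the aggregate opinion. The use of hypercontractivity for path sums follows Caravenna et al. (2020). The drift argument in Section 3.4 is inspired by Carmona and Hu (2006).

## 2 Problem Formulation and Main Results

Consider a family of networks with node sets $\mathcal V=\{1,\dots,n\}$, where $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and $e_i$ for the coordinate vectors. Let $\mathbf 1$ be the all-ones vector, $J=\mathbf 1\mathbf 1^{\mathsf T}/n$, and $u_+=\max\{u,0\}$.

### 2.1 Interaction Graph

Each network has a deterministic sequence of directed graphs $\mathcal G_k$, $k\ge0$, without self-loops. The weight $w_{ij}(k)$ is positive if $(j,i)$ is an arc of $\mathcal G_k$ and zero otherwise. Put $W(k)=[w_{ij}(k)]$.

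A vector $\sigma\in\{-1,1\}^n$ assigns the agents to two camps. At time $k$ the arc $(j,i)$ has sign $\sigma_i\sigma_j\xi_{ij}(k)$, where $\xi_{ij}(k)\in\{-1,1\}$. The value $\xi_{ij}(k)=-1$ is a *sign error*. Without errors, the network is structurally balanced.

### 2.2 Node Dynamics

The states evolve by
$$x_i(k+1)=a\,x_i(k)+\sum_{j}\sigma_i\sigma_j\,\xi_{ij}(k)\,w_{ij}(k)\,x_j(k).\tag{1}$$

**Assumption 2.1.** There are constants $a\in(\frac12,1)$, $\lambda>0$ and $q\in(0,\frac12)$, independent of $n$, such that:

(i) every row and column of $W(k)$ sums to $1-a$, and every nonzero entry is at least $\lambda$;

(ii) the $\xi_{ij}(k)$ are independent over ordered pairs and times, with $\mathbb P(\xi_{ij}(k)=-1)=q$.

We measure polarization by the *aggregate opinion* and the *polarization index*
$$S(k)=\sigma^{\mathsf T}x(k),\qquad m(k)=\frac{S(k)^2}{n\|x(k)\|^2}.$$
Thus $1-m(k)$ is the relative squared distance of $x(k)$ from the line of bipartite consensus states $c\sigma$. By the Cauchy–Schwarz inequality, at least $n\,m(k)$ agents satisfy $\sigma_ix_i(k)S(k)>0$. For $S(0)>0$, the *lifetime* is $\theta=\min\{k:S(k)<0\}$.

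**Remark 2.1.** Every realization of (1) belongs to the model of Meng et al. (2016). Since $a>1/2$, each update is invertible, so $m(k)$ is defined whenever $x(0)\neq0$. A direct computation gives $\mathbb E\|x(k+1)\|^2\le(1-4qa(1-a))\,\mathbb E\|x(k)\|^2$. Hence $x(k)\to0$ almost surely.

### 2.3 Main Results

Define
$$\mu=1-2q(1-a),\qquad P(k)=\frac{aI+(1-2q)W(k)}{\mu},\qquad \gamma_j(k)=\frac{4q(1-q)}{\mu^2}\sum_iw_{ij}(k)^2.$$
Let $\gamma^->0$ and $\gamma^+$ be the infimum and supremum of $\gamma_j(k)$ over $n,j,k$. The matrices $P(k)$ are doubly stochastic. Write $\Pi(t,s)=P(t-1)\cdots P(s)$, with $\Pi(s,s)=I$, and
$$\chi_t(i,k)=\|\Pi(k+t,k)e_i\|^2.$$
This is the probability that two independent walks, started from $i$ at time $k$, are at the same node $t$ steps later. Put
$$r_t=\liminf_{n}\,\inf_{i,k}\chi_t(i,k),\qquad R=\sum_{t\ge0}r_t,$$
$$h_t=\sup_{i,k}\chi_t(i,k)-\frac1n,\qquad H=\limsup_n\sum_{t\ge0}h_t.$$
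Fatou's lemma gives $1\le R\le H\le\infty$.

**Definition 2.1.** The family is *homogeneous* if $\gamma^-R=\gamma^+H$. This common value is denoted by $\Gamma$.

Let $\tau$ be the least $t\ge1$ such that $\|\Pi(k+t,k)-J\|\le\frac12$ for all $k$. Our lower bounds require the following condition.

**Assumption 2.2.** There is $\beta>0$ such that $\tau\le n^{1-\beta}$ for all large $n$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. As $n\to\infty$, the following hold uniformly in $x(0)\ne0$ and $k\ge n$.*

*(i) $\mathbb E\big(m(k)-(1-\gamma^-R)_+\big)_+\to0$.*

*(ii) If Assumption 2.2 holds and $\gamma^+H<1$, then $\mathbb E\,m(k)\ge1-\gamma^+H-o(1)$.*

*(iii) If the family is homogeneous, and Assumption 2.2 holds in case $\Gamma<1$, then*
$$\mathbb E\,\big|m(k)-(1-\Gamma)_+\big|\to0 .$$

**Remark 2.2.** Part (i) needs no connectivity. Part (ii) shows that the camps emerge even if $S(0)=0$. For a fixed symmetric vertex-transitive network, $\sum_th_t$ is the steady-state disagreement per node of consensus with unit additive noise, known as network coherence (Xiao et al., 2007; Bamieh et al., 2012).

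The same quantities govern the lifetime. Let $\nu_t$ be the largest number of nonzero entries in a row of $\Pi(k+t,k)$, over all $n$ and $k$. Rows and columns of $P(k)$ have at most $1/\lambda$ nonzero entries, so $\nu_t\le\lambda^{-t}$.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds.*

*(i) If Assumption 2.2 holds, $\gamma^+H<1$ and $x(0)=\sigma$, then $\mathbb P(\theta\le n^{1+c})\to0$ for some $c>0$.*

*(ii) If $\gamma^-R>1$, there is $c>0$ such that $\mathbb E\theta\le n^{1-c}$ for all large $n$ and every $x(0)$ with $S(0)>0$. If $R=\infty$ and $\nu_t$ grows at most polynomially, every $c<1$ has this property.*

For lattices, the outcome depends on the dimension, and homogeneity is not needed.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and that $\mathcal V$ is the torus $\mathbb Z_N^d$, with $d$ fixed and $n=N^d$.*

*(i) Let $d\le2$. Suppose that every $W(k)$ is symmetric and that all arcs have length at most a constant. Then, for every $q\in(0,\frac12)$, $\mathbb E\,m(k)\to0$ uniformly in $x(0)\ne0$ and $k\ge n$. Moreover, for every $\varepsilon>0$ and all large $n$, $\mathbb E\theta\le n^\varepsilon$ whenever $S(0)>0$.*

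*(ii) Let $d\ge3$. Suppose that, for a constant $T_0$, every pair of lattice neighbors is joined by an arc in every $T_0$ consecutive steps. There is $C=C(d,a,\lambda,T_0)$, and for every $K$ there is $q_0>0$, such that for $q<q_0$,*
$$\mathbb E\,m(k)\ge1-Cq-o(1)$$
*uniformly in $x(0)\ne0$ and $k\ge n$, and $\mathbb P(\theta\le n^K)\to0$ for $x(0)=\sigma$.*

**Remark 2.3.** The index can be small because a few agents hold very large opinions. We do not claim that $m\to0$ makes the signs of typical agents independent of their camps.

## 3 Proofs

We first establish two moment lemmas and then prove the theorems. Positive constants $c,C$ may change from line to line. They do not depend on $n$, the initial state or the starting time, and $n$ is always large. Estimates stated from time $0$ hold from any time, conditionally on the past.

Put $y_i(k)=\mu^{-k}\sigma_ix_i(k)$ and $S_k=\mathbf 1^{\mathsf T}y(k)$. Then $S_k$ has the sign of $S(k)$, $m(k)=S_k^2/(n\|y(k)\|^2)$, and
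$$y(k+1)=\big(P(k)+\Xi(k)\big)y(k),\qquad \Xi_{ij}(k)=\frac{w_{ij}(k)}{\mu}\big(\xi_{ij}(k)-(1-2q)\big).$$
The entries of $\Xi$ are independent and centered, with $\sum_i\operatorname{Var}\Xi_{ij}(k)=\gamma_j(k)$. In particular, $S_k$ is a martingale. Let $\Phi(t,s)$ be the transition matrix, and write $y=y(0)$. The row and column sums of $W(k)$ give
$$\frac{2a-1}{\mu}\|y(k)\|_p\le\|y(k+1)\|_p\le\frac1\mu\|y(k)\|_p,\qquad 1\le p\le\infty.\tag{2}$$

We have $y(t)=\Pi(t,0)y+\sum_{s<t}\Pi(t,s+1)\Xi(s)y(s)$, and the variables $\Xi_{ij}(s)y_j(s)$ are centered and uncorrelated. Therefore, for every deterministic matrix $M$,
$$\mathbb E\|My(t)\|^2=\|M\Pi(t,0)y\|^2+\sum_{s<t}\sum_{i,j}\operatorname{Var}\Xi_{ij}(s)\;\mathbb Ey_j(s)^2\;\|M\Pi(t,s+1)e_i\|^2.\tag{3}$$
A superscript $\rho$ means that $\Xi$ is replaced by $\rho\,\Xi$. Identity (3) then holds with the variances multiplied by $\rho^2$.

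We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) in the following form. Let $f$ be a polynomial in finitely many $\Xi_{ij}(k)$ that is affine in each of them. For $p>2$, put $p'=p/(p-1)$ and $\rho_p=(p-1)^{-1/2}q^{1/2-1/p}$. Then
$$\|f\|_{L^p}\le\|f^{1/\rho_p}\|_{L^2},\qquad \|f^{\rho_p}\|_{L^2}\le\|f\|_{L^{p'}}.\tag{4}$$
This applies to $y_i(t)$ and $S_t$. Note that $\rho_p\to1$ as $p\downarrow2$.

**Lemma 3.1.** *Suppose that Assumption 2.2 holds and that $\kappa=1-\rho^2\gamma^+H>0$. Put $T=\lceil\tau\log^2n\rceil$ and $F=\sum_{t<T}\|\Pi(t,0)y\|^2$. Then*
$$\mathbb E(S^\rho_T-S_0)^2\le CF,\qquad n\,\mathbb E\|y^\rho(T)\|^2\le\big(\kappa^{-1}+o(1)\big)\big(S_0^2+CF\big).$$

*Proof.* Let $g=\rho^2\gamma^+$ and $\kappa_n=1-g\sum_th_t$, so that $\liminf\kappa_n=\kappa$. Put
$$Q(t)=\mathbb E\|y^\rho(t)\|^2,\qquad f(t)=\|(\Pi(t,0)-J)y\|^2,\qquad \Omega=\mathbb E(S^\rho_T)^2.$$
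For $t\le T$ we have $\mathbb E(S^\rho_t)^2\le\Omega$, so (3) with $M=I-J$ gives
$$Q(t)\le\frac\Omega n+f(t)+g\sum_{s<t}h_{t-1-s}Q(s).\tag{5}$$
Since $F=TS_0^2/n+\sum_{t<T}f(t)$, summing (5) yields
$$\kappa_n\sum_{t<T}Q(t)\le F+\frac Tn(\Omega-S_0^2).$$
By (3) with $M=\mathbf 1^{\mathsf T}$, we also have $\Omega-S_0^2\le g\sum_{t<T}Q(t)$. As $T/n\to0$, the first claim follows.

Let $z=e^{\epsilon/\tau}$ with $0<\epsilon<1$. The definition of $\tau$ gives $f(t)\le4z^{-t}\|y\|^2$ and $h_{t+\tau}\le h_t/4$. Hence
$$g\sum_th_t(z^{t+1}-1)\le\sum_{j\ge0}4^{-j}\big(e^{\epsilon(j+1)}-1\big).$$
Fix $\epsilon$ so small that $g\sum_th_tz^{t+1}\le1-\kappa/2$ for large $n$. Induction in (5) then gives
$$Q(t)\le\frac{\Omega}{\kappa_nn}+\frac8\kappa z^{-t}\|y\|^2,\qquad t\le T.$$
Since $nz^{-T}\to0$ and $\|y\|^2\le F$, the second claim follows. ∎

For $g>0$, define
$$D_t=gr_t+g\sum_{s<t}r_{t-1-s}D_s,\qquad V_t=1+\sum_{s<t}D_s.\tag{6}$$
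With $R(z)=\sum_tr_tz^t$, we have $\sum_tD_tz^t=\sum_{j\ge1}z^{j-1}(gR(z))^j$. Thus $1/V_t\to(1-gR)_+$. If $gR>1$, the series diverges for some $z<1$, so $D_t$ grows exponentially along a subsequence.

**Lemma 3.2.** *Fix $L$ and $g<\rho^2\gamma^-$. For large $n$, all $i,k$ and all $t\le L$,*
$$\rho^2\gamma^-\,\mathbb E\|\Phi^\rho(k+t,k)e_i\|^2\ge D_t,\qquad \mathbb E\big(\mathbf 1^{\mathsf T}\Phi^\rho(k+t,k)e_i\big)^2\ge V_t.$$

*Proof.* For large $n$ we have $\rho^2\gamma^-\chi_t(i,k)\ge gr_t$ for all $t\le L$. The first claim follows by induction from (6) and (3) with $M=I$. The second follows from the first and (3) with $M=\mathbf 1^{\mathsf T}$. ∎

### 3.1 Proof of Theorem 2.1: Upper Bound

Fix $g<\gamma^-$ and $L$. It suffices to estimate $m(L)$ for an arbitrary $y\ne0$, since we may start at time $k-L$. We compare $y(L)$ with a test vector driven by the same errors.

Let $\tilde\Phi$ be the transition matrix generated by $P(s)+\Xi(s)\operatorname{diag}(\alpha_j(s))$, with deterministic $\alpha_j(s)\in[0,1]$ to be chosen. The matrix $M(s)=\mathbb E[\Phi(L,s)^{\mathsf T}\tilde\Phi(L,s)]$ satisfies $M(L)=I$ and
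$$M(s)=P(s)^{\mathsf T}M(s+1)P(s)+\operatorname{diag}_j\Big(\alpha_j(s)\sum_i\operatorname{Var}\Xi_{ij}(s)\,M_{ii}(s+1)\Big).\tag{7}$$
We choose $\alpha(s)$ backward in time so that the last term equals $D_{L-1-s}I$. If this has been done at all times after $s$, then for large $n$,
$$\gamma^-M_{ii}(s+1)=\gamma^-\Big(\chi_{L-1-s}(i,s+1)+\sum_{t=s+1}^{L-1}D_{L-1-t}\,\chi_{t-s-1}(i,s+1)\Big)\ge D_{L-1-s}$$
by (6). Hence a suitable $\alpha_j(s)\in[0,1]$ exists. Double stochasticity now gives $M(0)\mathbf 1=V_L\mathbf 1$.

The matrix $\mathbb E[\tilde\Phi(L,s)^{\mathsf T}\tilde\Phi(L,s)]$ obeys (7) with $\alpha_j^2$ in place of $\alpha_j$, so it is entrywise at most $M(s)$. Define
$$u=\tilde\Phi(L,0)\mathbf 1,\qquad \zeta=\Phi(L,0)^{\mathsf T}(u-V_L\mathbf 1).$$
Then $\mathbb E\|u\|^2\le nV_L$ and $\mathbb E\zeta=0$. Moreover, $V_LS_L=u^{\mathsf T}y(L)-\zeta^{\mathsf T}y$. Dividing by $\sqrt n\,\|y(L)\|$ and using (2), we obtain
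$$V_L\sqrt{m(L)}\le\frac{\|u\|}{\sqrt n}+C\,\frac{|\zeta^{\mathsf T}y|}{\sqrt n\,\|y\|}.\tag{8}$$

The union of $\mathcal G_0,\dots,\mathcal G_{L-1}$, with directions ignored, has bounded degree. The variables $u_i$ and $\zeta_i$ are bounded and depend only on errors within distance $2L$ of $i$ in this graph. Thus each pair $(u_i,\zeta_i)$ is independent of all but a bounded number of the others. It follows that $\operatorname{Var}\|u\|^2\le Cn$ and $\mathbb E(\zeta^{\mathsf T}y)^2\le C\|y\|^2$. By (8),
$$\mathbb E\big(m(L)-1/V_L\big)_+\le C/\sqrt n .$$
Letting $n\to\infty$, then $L\to\infty$, and then $g\uparrow\gamma^-$ proves (i). ∎

### 3.2 Proof of Theorem 2.1: Lower Bound

Let $\kappa=1-\gamma^+H$, and take $T$ and $F$ from Lemma 3.1. By Cauchy–Schwarz,
$$\mathbb E\,m(T)\ge\frac{(\mathbb E|S_T|)^2}{n\,\mathbb E\|y(T)\|^2}.\tag{9}$$
Call a state *good* if its index is at least $n^{-\beta/2}$.

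Suppose first that $y$ is good. Then $F\le T\|y\|^2\le Tn^{\beta/2-1}S_0^2=o(S_0^2)$. Since $\mathbb E|S_T|\ge|S_0|$, Lemma 3.1 and (9) give
$$\mathbb E\,m(T)\ge\kappa-o(1).\tag{10}$$
By the same lemma and Markov's inequality, with probability $1-o(1)$ we have both $|S_T|\ge|S_0|/2$ and $n\|y(T)\|^2\le n^{\beta/2}S_0^2/4$. In that case $y(T)$ is good.

Now let $y\neq0$ be arbitrary, and put $A=S_0^2+F$. Lemma 3.1 bounds $\mathbb ES_T^2$ and $n\,\mathbb E\|y(T)\|^2$ by $CA$. Since $\mathbb E\|y^\rho(t)\|^2\ge\|\Pi(t,0)y\|^2$, (3) and (4) give
$$\|S_T\|_{L^{3/2}}^2\ge\mathbb E(S_T^{\rho_3})^2\ge S_0^2+\rho_3^2\gamma^-F\ge cA.$$
By Hölder's inequality, $\mathbb E|S_T|\ge\|S_T\|_{L^{3/2}}^3/\|S_T\|_{L^2}^2\ge c\sqrt A$. Hence $\mathbb E\,m(T)\ge c$ by (9). As $m\le1$, the state $y(T)$ is good with probability at least some $c_0>0$.

Let $\pi_j$ be the probability that $y(jT)$ is not good. We have shown that
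$$\pi_{j+1}\le(1-c_0)\pi_j+o(1),$$
so $\pi_{\lceil\log n\rceil}=o(1)$. For $k\ge n$, start at time $k-(\lceil\log n\rceil+1)T\ge0$ and apply (10) to the last block. This proves (ii).

Part (iii) follows from (i), (ii) and the identity $|u|=2u_+-u$. ∎

### 3.3 Proof of Theorem 2.2: Long Lifetime

Choose $p>2$ with $\gamma^+H<\rho_p^2$, and put $\eta=T/n$. Consider a block of $T$ steps, normalized so that $S_0=1$, and let $U=1/m(0)$. Then $F\le\eta U$. Apply (4) and Lemma 3.1 with $\rho=1/\rho_p$ to get
$$\mathbb E|S_T-1|^p\le C(\eta U)^{p/2},$$
$$\big\|\,n\|y(T)\|^2\big\|_{L^{p/2}}\le n\sum_i\|y_i(T)\|_{L^p}^2\le C(1+\eta U).$$
Call the block *safe* if $S_t\ge1/2$ for all $t\le T$. By Doob's inequality, it is unsafe with probability at most $C(\eta U)^{p/2}$. If it is safe, then $1/m(T)\le4n\|y(T)\|^2$.

Start from $x(0)=\sigma$, and let $u_j$ be the expectation of $m(jT)^{-p/2}$ times the indicator that the first $j$ blocks are safe. Then $u_0=1$ and $u_{j+1}\le C+C\eta^{p/2}u_j$. Since $\eta\to0$, the $u_j$ are uniformly bounded. Summing over the first unsafe block gives
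$$\mathbb P(\theta\le n^{1+c})\le C\lceil n^{1+c}/T\rceil\,\eta^{p/2}\le Cn^c\eta^{p/2-1}.\tag{11}$$
This tends to zero whenever $0<c<\beta(p/2-1)$, which proves (i). ∎

### 3.4 Proof of Theorem 2.2: Short Lifetime

We show that an $\ell^p$ norm grows until $\|y\|$ is comparable to $|S|$, and that a reversal then has probability bounded away from zero.

**Step 1: growth.** Let $p\in(1,2)$, $\rho=\rho_{p/(p-1)}$ and $g<\rho^2\gamma^-$. Use (4), and retain only the variance due to $\Xi(0)$. This gives
$$\mathbb E|y_i(L)|^p\ge\Big(\sum_jG_{ij}y_j^2\Big)^{p/2},\qquad G_{ij}=\rho^2\sum_l\mathbb E\big[\Phi^\rho_{il}(L,1)^2\big]\operatorname{Var}\Xi_{lj}(0).$$
Each row of $G$ has at most $\nu_L$ nonzero entries. By Lemma 3.2, each column sum is at least $D_{L-1}$. Concavity and subadditivity of $u\mapsto u^{p/2}$ yield
$$\mathbb E\|y(L)\|_p^p\ge\nu_L^{p/2-1}\sum_{i,j}G_{ij}^{p/2}|y_j|^p\ge\nu_L^{p/2-1}D_{L-1}^{p/2}\|y\|_p^p .$$
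We can therefore arrange that
$$\mathbb E\|y(L)\|_p^p\ge2\|y\|_p^p\quad\text{for all }y.\tag{12}$$
Indeed, if $\gamma^-R>1$, choose $g<\gamma^-$ with $gR>1$, then $L$ with $D_{L-1}>2$, and then $p$ close to $2$. If $R=\infty$ and $\nu_L$ grows polynomially, every $p\in(1,2)$ works with a suitable $L$, because $D_t$ grows exponentially along a subsequence for every $g>0$.

**Step 2: concentration.** Call $y$ *spread* if $\|y\|\le\delta|\mathbf 1^{\mathsf T}y|$, where $\delta\le\mu^L$ is a small constant. Define the scale-invariant function
$$\varphi(y)=\log\Big(1+\frac{\|y\|_p^p}{\max\{|\mathbf 1^{\mathsf T}y|,\|y\|\}^p}\Big)\in[0,\log(1+n)].$$
Let $y$ be spread, with $S_0=1$. Put $Y=\|y\|_p^p$ and $Z=\|y(L)\|_p^p$. Hölder's inequality gives $Y\ge n^{1-p}$. By (2), $cY\le Z\le CY$ and $\|y(L)\|\le1$. By (3), $\mathbb E|S_L-1|\le C\delta$. Local dependence, as in Section 3.1, gives
$$\operatorname{Var}Z\le C\,\mathbb E\|y(L)\|_{2p}^{2p}\le C\|y\|_{2p}^{2p}\le C\delta^pY.$$

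The maximum in the definition of $\varphi(y(L))$ is at most $1+|S_L-1|$. Hence
$$\varphi(y(L))\ge\log(1+Z)-p\,|S_L-1|\,\frac Z{1+Z}.$$
Taylor's formula at $\mathbb EZ$, together with (12), gives
$$\mathbb E\log(1+Z)\ge\log(1+2Y)-\frac{\operatorname{Var}Z}{2(1+cY)^2}.$$
Since $\varphi(y)=\log(1+Y)$, we conclude that, for small enough $\delta$,
$$\mathbb E\varphi(y(L))-\varphi(y)\ge\Big(\frac12-C\delta\Big)\frac Y{1+Y}\ge\frac{n^{1-p}}8 .$$
By optional stopping, a state that is not spread is reached in expected time at most $8Ln^{p-1}\log(1+n)$.

**Step 3: reversal.** Put $s=1/\delta$, and suppose that $\|y\|=1$ and $0\le S_0\le s$. We claim that, with probability at least $c$, $S_t<0$ occurs within a bounded number of steps.

The increment $S_1-S_0=\sum_{i,j}\Xi_{ij}(0)y_j$ has variance at least $\gamma^-$, and its independent terms are bounded by $2\|y\|_\infty$. By the Berry–Esseen theorem, there is $b>0$ such that the claim holds when $\|y\|_\infty\le b$. We may therefore assume that $|y_j|>b$ for some $j$.

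A *steering* assigns values in $[-1,1]$ to a bounded number of the variables $\xi$, and the mean value $1-2q$ to all the others. It suffices to find a steering that gives $S_t\le-1$ at a bounded time $t$. Indeed, $S_t$ is affine in each variable, so the assigned values can be moved to $\pm1$ without increasing the result. The result is then the conditional mean of $S_t$ on an event of probability at least $c$. Thus $\mathbb E(-S_t)_+\ge c$. Since $\mathbb ES_t^2\le C$ by (3), Cauchy–Schwarz gives $\mathbb P(S_t<0)\ge c$.

Fix $g<\gamma^-$ with $gR>1$, so that $V_t\to\infty$. Put
$$K=\frac{(s+1)\mu}{2q(1-a)},\qquad L_2=\Big\lceil\frac{8a}{1-a}\Big\rceil .$$
Choose $L_1$ so large that $\Lambda=b(\gamma^-V_{L_1-1})^{1/2}$ satisfies
$$(a/\mu)^{L_2}\Lambda\ge1+s+(1+\mu^{-L_2})K,\tag{13}$$
and put $N_0=\lambda^{-2(L_1+L_2)}$.

Suppose that some set of at most $N_0$ nodes has $\sum|y_l|\ge K$. Set $\xi_{il}(0)=-\operatorname{sign}y_l$ on the arcs leaving its nodes. Then $S_1\le s-2q(1-a)K/\mu=-1$, as required. From now on, assume that every such set has $\sum|y_l|<K$.

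*Amplification.* Let $U_t$ be the support of $\Pi(t,0)e_j$; these sets increase with $t$. Let $\mathcal X$ consist of the variables $\xi_{il}(t)$ on arcs with $l\in U_t$ and $t<L_1$. Expand $S_{L_1}$ into monomials in $\Xi$. Those containing some $\Xi_{ij}(0)$, for our fixed $j$, sum to
$$y_j\sum_i\Xi_{ij}(0)\,\mathbf 1^{\mathsf T}\Phi(L_1,1)e_i .$$
This sum depends only on $\mathcal X$, and its second moment is at least $\Lambda^2$ by Lemma 3.2. Distinct monomials are orthogonal, so some values of $\mathcal X$ give $|\mathbb E[S_{L_1}\mid\mathcal X]-S_0|\ge\Lambda$. Steering with these values produces the state
$$\Pi(L_1,0)y+z,\qquad \operatorname{supp}z\subseteq U_{L_1},\qquad \|z\|_1\ge\Lambda .$$

*Change of sign.* Let $\mathcal A\subseteq U_{L_1}$. For $L_1\le t<L_1+L_2$ and each arc $(l,i)$ with $l\in U_t$, set
$$\xi_{il}(t)=\begin{cases}-\operatorname{sign}z_l,& l\in\mathcal A,\ i\notin\mathcal A,\\ 0,&\text{otherwise.}\end{cases}$$
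On vectors supported in $U_t$, the steered update is $(aI+N_t)/\mu$, where $N_t$ has nonzero entries only from $\mathcal A$ to its complement. Thus $N_tN_{t'}=0$, and $z$ contributes
$$\Big(\frac a\mu\Big)^{L_2}\Big(\mathbf 1^{\mathsf T}z-\frac1a\sum_{l\in\mathcal A}|z_l|\sum_t\sum_{i\notin\mathcal A}w_{il}(t)\Big)$$
to the final aggregate. For a uniformly random $\mathcal A$, the subtracted term has mean at least $L_2(1-a)\|z\|_1/(4a)\ge2\|z\|_1$. So for some $\mathcal A$, the contribution of $z$ is at most $-(a/\mu)^{L_2}\Lambda$.

The other part of the state, $\Pi(L_1,0)y$, contributes $v^{\mathsf T}y$ for a vector $v$ with $\|v\|_\infty\le\mu^{-L_2}$. We have $v_l=1$ unless node $l$ at time $0$ can influence a node of $U_{L_1+L_2}$ by time $L_1+L_2$. There are at most $N_0$ such nodes, so $v^{\mathsf T}y\le s+(1+\mu^{-L_2})K$. By (13), the steered aggregate is at most $-1$. This proves the claim.

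Alternate Steps 2 and 3 until time $\theta$. Each round has conditional expected length at most $Cn^{p-1}\log n$ and conditional success probability at least $c$. Hence $\mathbb E\theta\le Cn^{p-1}\log n$. The choices of $p$ in Step 1 give both statements of (ii). ∎

### 3.5 Proof of Theorem 2.3

(i) Since $\nu_t\le Ct^2$ for $t\ge1$, Theorems 2.1(i) and 2.2(ii) reduce the claim to $R=\infty$. We use the exponential weights of Davies (1987).

Fix $i$, and let $E=\operatorname{diag}_j(e^{\alpha\operatorname{dist}(i,j)})$ with $0<\alpha\le1$. For $P=P(k)$, symmetry and bounded range give $EPE^{-1}=P+B+B'$, where $B$ is skew-symmetric, $\|B\|\le C\alpha$ and $\|B'\|\le C\alpha^2$. The eigenvalues of $P$ lie in $[0,1]$, and $v^{\mathsf T}Bv=0$. Therefore
$$\|(P+B)v\|^2\le\|Pv\|^2+\|(I-P)v\|^2+2\|Bv\|^2\le(1+C\alpha^2)\|v\|^2 .$$
It follows that $\|E\,\Pi(k+t,k)e_i\|\le e^{C\alpha^2t}$.

Take $t\ge2$ and $\alpha=\sqrt{(\log t)/t}$. The probability vector $\Pi(k+t,k)e_i$ has at most $Ct^2$ nonzero entries. Its mass beyond distance $A\sqrt{t\log t}$ from $i$ is thus at most $Ct^{1+C-A}$, which is at most $1/2$ for a large constant $A$. The remaining mass lies on at most $Ct\log t$ nodes. By Cauchy–Schwarz, $r_t\ge c/(t\log t)$, so $R=\infty$.

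(ii) Let $q\le1/4$; the constants below are then independent of $q$. For $P=P(k)$,
$$\|v\|^2-\|Pv\|^2=\frac12\sum_{j,l}(P^{\mathsf T}P)_{jl}(v_j-v_l)^2\ge c\sum_{(j,l)\text{ arc of }\mathcal G_k}(v_j-v_l)^2 .$$
The last sum also bounds $\|Pv-v\|^2$. Let $\mathcal D(v)$ be the sum of $(v_j-v_l)^2$ over lattice edges. Every edge is used within $T_0$ steps, so the triangle inequality gives
$$\mathcal D(v)\le C\big(\|v\|^2-\|\Pi(k+T_0,k)v\|^2\big).\tag{14}$$

For $\mathbf 1^{\mathsf T}v=0$, Fourier expansion on the torus gives
$$\|v\|^2\le CN^2\mathcal D(v),\qquad \|v\|^{2+4/d}\le C\,\mathcal D(v)\,\|v\|_1^{4/d}.$$
The second is the inequality of Nash (1958). It follows by splitting the nonzero frequencies at radius $\epsilon$, which gives $\|v\|^2\le C\epsilon^d\|v\|_1^2+C\epsilon^{-2}\mathcal D(v)$, and optimizing over $\epsilon$.

The first inequality and (14) give $\tau\le CN^2$, so Assumption 2.2 holds with $\beta=1/4$. Apply the second to $v_j=(\Pi(k+jT_0,k)-J)e_i$, for which $\|v_j\|_1\le2$. By (14), $\|v_{j+1}\|^2\le\|v_j\|^2-c\|v_j\|^{2+4/d}$. Hence
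$$h_t\le C(1+t)^{-d/2}.\tag{15}$$
Since $d\ge3$ and $\gamma^+\le4q$, we obtain $\gamma^+H\le Cq$. Theorem 2.1(ii) gives the bound on $m$.

Given $K$, fix $p>2$ with $1+\beta(p/2-1)>K$. For small $q$, we have $\gamma^+H/\rho_p^2\le C(p-1)q^{2/p}<1$. The bound on $\theta$ follows from (11). ∎

## 4 Examples

**A switching network with an explicit threshold.** Label $n=2^N$ agents by binary words. At time $k$, link each agent to the one whose label differs in bit $k\bmod N$, with weight $1-a$. Then $\gamma^\pm=4q(1-q)(1-a)^2/\mu^2$.

Put $b=(1-2q)(1-a)/\mu\in(0,\frac12)$. For $t\le N$, the walks use $t$ distinct bits, so $\chi_t=(1-2b(1-b))^t$. Every $N$ consecutive steps contract zero-sum vectors by the factor $1-2b$. Hence $\tau\le CN$ and $\sum_{t\ge N}h_t\le CNh_N\to0$. The family is therefore homogeneous, with $R=H=1/(2b(1-b))$. Theorem 2.1 gives
$$m(k)\longrightarrow\Big(1-\frac{2q(1-q)(1-a)}{a(1-2q)}\Big)_+$$
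in mean, uniformly in $k\ge n$.

For $a=2/3$, the limit is $0.8875$ at $q=0.1$ and $0.475$ at $q=0.3$. It reaches zero at
$$q_c=\frac{3-\sqrt5}{2}\approx0.382 .$$
By Theorem 2.2, the lifetime from $x(0)=\sigma$ is superlinear in $n$ for $q<q_c$ and sublinear for $q>q_c$, with probability tending to one. In both regimes all states tend to zero.

**A fixed torus.** Give each nearest-neighbor arc of $\mathbb Z_N^d$, $d\ge3$, the weight $(1-a)/(2d)$. For fixed $t$ and large $N$, $\chi_t$ equals its value on $\mathbb Z^d$. Bound (15) holds for every fixed $q<1/2$, with a constant depending on $q$. Dominated convergence then shows that the family is homogeneous. With $b$ as above,
$$\Gamma=\frac{2q(1-q)(1-a)^2}{d\mu^2}\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,d\omega}{1-\big(1-b+\frac bd\sum_j\cos\omega_j\big)^2}.$$

## 5 Conclusions

Under independent sign errors the states of an antagonistic network vanish, but their direction can remain polarized at all late times. For large weight-balanced networks satisfying Assumption 2.1, we bounded this polarization from above and, under a mixing condition, from below. For homogeneous networks satisfying that condition, its limit is exactly $(1-\Gamma)_+$, and $\Gamma=1$ also separates superlinear from sublinear lifetime. The exact limit for inhomogeneous networks, the lifetime at $\Gamma=1$, and errors that are correlated in time are not treated here.
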